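\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Limits of topological guidelines for excitation and measurement\\ of tree networks with small random modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how accurate a minimal excitation and measurement pattern (EMP) can be when it is selected without knowing the module values. We study uniformly excited state-space trees with $n$ nodes and bounded degree. The gains are independent and small, for instance uniform on a short interval containing zero. All results hold with probability tending to one and up to factors $n^{o(1)}$. On every such tree the best EMP gives an asymptotic covariance matrix of trace $n$. An EMP selected in advance has trace at least $m^2$ if it departs at $m$ nodes from the rule that Mapurunga and Bazanella derived from crosses. Conversely, any $m$ badly estimated modules can be repaired at this price, and we prove that no guideline improves on the rule by more than such repairs do. For iterated crosses we find the exact exponents, under a moment condition that uniform gains satisfy. When the rule gives $n^{\gamma}$, the best guideline that respects the symmetry of the tree gives $n^{\min(\gamma,2)}$, and the best of all guidelines gives $n^{2\gamma/(1+\gamma)}$. With $n^{\beta}$ bits of information about the gains, the last exponent falls linearly to one as $\beta$ goes from zero to one.
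\end{abstract}

\section{Introduction}

To identify the modules of a dynamic network, one must decide which nodes to excite and which to measure. This decision is called an Excitation and Measurement Pattern (EMP). For trees, \citet{BGH} characterized the EMPs that provide generic identifiability, and each internal node offers a free choice between the two options. \citet{MB21} posed the problem of making these choices so as to minimize the trace of the asymptotic covariance matrix. They studied branches and cycles, and later branches with general modules \citep{MB23}.

The best EMP depends on the gains that the experiment is meant to find. This circularity is familiar in experiment design, where it has led to average and worst-case designs \citep{PW,RWGF}. For networks it motivates guidelines that use only the topology. The closest work to ours is \citet{MB26}, which gives such guidelines for trees. Its authors prove that the center of a fully symmetric five-node cross should be excited, and that the center of the inverted cross should be measured. They infer that large out-degree calls for excitation and large in-degree for measurement. They test this on the five-node trees with random gains, and report that the recommended EMP is the best in about three quarters of the cases. To our knowledge, no performance guarantee for large trees has been published, nor any lower bound that applies to all guidelines.

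Here we ask how far these guidelines can be improved. We work in the first of the scenarios tested by \citet{MB26}, uniform excitation with small random gains, and we let the tree grow while its degrees remain bounded. Sections \ref{sec:setting} and \ref{sec:ident} give the setting, and Section \ref{sec:bounds} gives the estimates used throughout. The results, all with high probability and up to factors $n^{o(1)}$, are as follows.

In Section \ref{sec:best} we show that the best EMP has trace $n$. In Section \ref{sec:cost} we prove that $m$ exceptions to the rule for crosses, if made without knowing the gains, force a trace of at least $m^2$. We also construct EMPs that repair any $m$ modules at this price. In Section \ref{sec:all} we prove that this trade accounts for every possible improvement of the rule. In Section \ref{sec:crosses} we compute the exact exponents for iterated crosses. When their gains are small enough, the rule can be improved by a power of $n$, an optimal guideline must treat indistinguishable nodes differently, and even that guideline loses a power of $n$ to the best EMP. Section \ref{sec:conclusions} concludes the paper.

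\section{Dynamic Networks Setting}
\label{sec:setting}

A tree is a digraph $(\cV,\cE)$ whose underlying undirected graph is connected and has no cycles. Let $n=|\cV|\geq2$. The network is
\[
w(t)=Aw(t-1)+Br(t),\qquad y(t)=Cw(t)+\nu(t),
\]
where $A_{vu}=a_e$ for each edge $e=(u,v)$, and all other entries of $A$ vanish. The matrices $B$ and $C$ select the set $\cB$ of excited nodes and the set $\cC$ of measured nodes.

A source has no incoming edges, a sink has no outgoing edges, and the other nodes are internal. Paths are always directed, and each node counts as its own ancestor and descendant. We write $g_e=a_e^2$, and $g(i,j)$ for the product of the $g_e$ along the path from $i$ to $j$. Thus $g(i,i)=1$, and $g(i,j)=0$ if there is no such path.

A tree is generically identifiable exactly when its sources are excited, its sinks are measured and $\cB\cup\cC=\cV$ \citep{BGH}. The minimal EMPs are those that also have $\cB\cap\cC=\emptyset$. All EMPs in this paper are minimal, and we denote them by $\pi=(\cB,\cC)$.

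\begin{definition}
An internal node with in-degree $d^-$ and out-degree $d^+$ is a \emph{splitter} if $d^-=1<d^+$, a \emph{merger} if $d^+=1<d^-$, and a \emph{link} if $d^-=d^+=1$. The number of links is $n_1$. An EMP obeys the \emph{cross rule} if it excites every splitter and measures every merger.
\end{definition}

Splitters are the centers of crosses, and mergers are the centers of inverted crosses. The cross rule leaves the remaining internal nodes free.

\begin{definition}
An internal node is \emph{fragile} in $\pi$ if it is measured and has in-degree one, or is excited and has out-degree one. The number of fragile nodes is $m(\pi)$.
\end{definition}

Hence $m(\pi)$ equals $n_1$ plus the number of exceptions that $\pi$ makes to the cross rule.

\section{Network Identification with Random Modules}
\label{sec:ident}

The following assumptions are in force throughout. The integer $\Delta\geq2$ and the law of the gains do not depend on $n$.
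\begin{enumerate}[label=(\alph*)]
\item The components of $r$ and $\nu$ are mutually independent white processes with zero mean and unit variance, and $\nu$ is Gaussian.
\item All in-degrees and out-degrees are at most $\Delta$.
\item The gains are independent copies of a variable $a$ with $|a|\leq1$. There are $c_0,c_1>0$ such that $c_0s\leq\Pr(|a|\leq s)\leq c_1s$ for $0\leq s\leq1$.
\item The gains are small: $\mu:=\E a^2<1/\Delta$.
\end{enumerate}
The uniform laws on $[0,b]$ and $[-b,b]$ satisfy (c) and (d) when $b\leq1$ and $\Delta b^2<3$.

Given the gains, the information matrix $M$ per sample is the sum of the partial information matrices of \citet{MB26}. As a quadratic form in $z\in\mathbb{R}^{\cE}$, their formula reads
\begin{equation}
z^TMz=\sum_{i\in\cB,\ j\in\cC}g(i,j)D(i,j)^2,\qquad
D(i,j):=\sum_{f\text{ on the path from $i$ to $j$}}\frac{z_f}{a_f}.
\label{eq:M}
\end{equation}
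The asymptotic covariance matrix is $P=P(\pi)=M^{-1}$. If the variances in (a) range over a fixed compact subset of $(0,\infty)$, then (\ref{eq:M}) changes by at most a constant factor, and our theorems are unaffected. Reversing all edges and exchanging $\cB$ with $\cC$ preserves (\ref{eq:M}). We refer to this as duality.

\begin{definition}
An EMP, or a set of edges, is \emph{fixed} if it does not depend on the values of the gains. It may depend in any way on the tree and on the law of $a$.
\end{definition}

Every topological guideline produces a fixed EMP. So does the selection of the EMP that is most often the best, called the champion by \citet{MB26}.

All statements concern an arbitrary sequence of trees with $n\to\infty$, and ``with high probability'' means with probability tending to one. For nonnegative quantities we write $S\prec S'$, or $S'\succ S$, if for every $\varepsilon>0$ we have $S\leq n^{\varepsilon}S'$ with high probability. We write $S\approx S'$ if $S\prec S'$ and $S\succ S'$. By Markov's inequality, $S\prec\E S$.

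\section{Bounding the Covariance Matrix}
\label{sec:bounds}

Define
\[
X_u=\sum_{i\in\cB}g(i,u),\qquad Y_v=\sum_{j\in\cC}g(v,j),\qquad
\Gamma=\max_{v\in\cV}\max\Big\{\sum_{i\in\cV}g(i,v),\ \sum_{j\in\cV}g(v,j)\Big\}.
\]
The number $\Gamma\geq1$ is the same for all EMPs. Let $\cB_u$ be the set of nodes $i$ that have a path to $u$ on which $i$ is the only excited node. Dually, let $\cC_v$ be the set of nodes $j$ that have a path from $v$ on which $j$ is the only measured node. These sets are nonempty, and $\cB_u=\{u\}$ if $u$ is excited. Put
\[
\xi_u=\sum_{i\in\cB_u}g(i,u),\qquad \eta_v=\sum_{j\in\cC_v}g(v,j),\qquad
c_e=\frac1{\xi_u\eta_v}\quad\text{for }e=(u,v).
\]
Distinct nodes of $\cB_u$ have disjoint sets of ancestors, and $X_u=\sum_{i\in\cB_u}g(i,u)X_i$. Therefore
\begin{equation}
\xi_u\leq X_u\leq\Gamma\min(1,\xi_u),\qquad \eta_v\leq Y_v\leq\Gamma\min(1,\eta_v).
\label{eq:xi}
\end{equation}
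Primes will indicate the same quantities for EMPs called $\pi'$ or $\pi''$.

\begin{lemma}
\label{lem:var}
For every EMP and every edge $e=(u,v)$,
\[
\frac{c_e}{\Gamma^2}\leq\frac1{X_uY_v}\leq P_{ee}\leq3\Gamma c_e\leq\frac{3\Gamma^3}{X_uY_v}.
\]
\end{lemma}

\begin{proof}
We use the Gauss--Markov device of bounding a variance through one linear unbiased estimator. Let $p_i=g(i,u)/\xi_u$ for $i\in\cB_u$, and $q_j=g(v,j)/\eta_v$ for $j\in\cC_v$. Both families sum to one, so
\[
\frac{z_e}{a_e}=\sum_{i,j}p_iq_jD(i,j)-\sum_ip_iD(i,u)-\sum_jq_jD(v,j).
\]
The second sum vanishes if $u\in\cB$, and the third if $v\in\cC$. The remaining pairs are distinct members of $\cB\times\cC$. By (\ref{eq:M}) and the Cauchy--Schwarz inequality,
\[
z_e^2\leq\Big(\frac1{\xi_u\eta_v}+\frac{g_e}{\xi_u}+\frac{g_e}{\eta_v}\Big)z^TMz\leq3\Gamma c_e\,z^TMz .
\]
Thus $M$ is positive definite and $P_{ee}=\max_{z\neq0}z_e^2/z^TMz\leq3\Gamma c_e$. Taking for $z$ the unit vector of $e$ gives $P_{ee}\geq1/M_{ee}=1/(X_uY_v)$. The outer inequalities follow from (\ref{eq:xi}).
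\end{proof}

\begin{lemma}
\label{lem:Gamma}
$\Gamma\prec1$.
\end{lemma}

\begin{proof}
The sum $W_v=\sum_{i\in\cV}g(i,v)$ satisfies $W_v=1+\sum_{e=(u,v)}g_eW_u$, and all the variables on the right are independent. Let $m_k=\max_v\E W_v^k$, and expand the $k$-th power. Since $\E g_e^k\leq\mu$, the terms $(g_eW_u)^k$ contribute at most $\Delta\mu\,m_k$. The other terms involve only moments of lower order. By (d) and induction, $m_k\leq C_k$ with $C_k$ independent of the tree. Together with the dual bound, this gives $\Pr(\Gamma>n^\varepsilon)\leq2C_kn^{1-k\varepsilon}$ for every $k$.
\end{proof}

Powers of $\Gamma$ can therefore be ignored in relations written with $\prec$. We also need a bound on products of a few gains. Put $\ell=\lceil\sqrt{\log n}\,\rceil$, and let $\Omega$ be the event that all $|a_e|\geq n^{-2}$. By (c), $\Pr(\Omega)\geq1-c_1/n$ and
\begin{equation}
\E\frac1{\max(|a|,n^{-2})}\leq1+\int_1^{n^2}\frac{c_1}{s}\,ds=1+2c_1\log n=:\kappa .
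\label{eq:kappa}
\end{equation}
Suppose that distinct edges are inspected one at a time, each chosen according to the gains already seen. Suppose also that at most $12\ell$ of them are marked, each before its gain is seen. We call the product of $|a_e|$ over the marked edges a \emph{short product}. In particular, the product over a fixed set of at most $12\ell$ edges is short.

\begin{lemma}
\label{lem:short}
Let $\Pi_1,\dots,\Pi_K$ be short products, not necessarily independent, and let $b_k\geq0$ be deterministic. With high probability,
\[
\sum_k\frac{b_k}{\Pi_k}\leq\omega\sum_kb_k,\qquad\text{where }\omega:=\kappa^{12\ell}\log n=n^{o(1)}.
\]
In particular, $\sum_k\Pi_k^{-2}\prec K^2$.
\end{lemma}

\begin{proof}
Successive conditioning and (\ref{eq:kappa}) give $\E[1_\Omega/\Pi_k]\leq\kappa^{12\ell}$. Now apply Markov's inequality. The last claim follows from $\sum_k\Pi_k^{-2}\leq(\sum_k\Pi_k^{-1})^2$.
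\end{proof}

\section{How accurate is the best EMP?}
\label{sec:best}

Guidelines are to be compared with the EMP that one would select knowing all the gains.

\begin{theorem}
\label{thm:best}
Under (a)--(d), $\min_\pi\tr P(\pi)\approx n$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:var} gives $\tr P\geq(n-1)/\Gamma^2$ for all EMPs at once.

For the upper bound, call a set of edges a cover if it touches every internal node. Among the covers that maximize $\prod_{f\in F}g_f$, let $F$ have the fewest edges. Then $F$ contains no path of three edges, because the middle one could be deleted. Excite the sources and the tails of the edges of $F$, and measure all other nodes.

Let $e=(u,v)$ be any edge. If $u$ is measured, it is internal and is entered by some $f\in F$, whose tail is excited. If $v$ is excited, then one edge $f_1$ of $F$, or two consecutive edges $f_1,f_2$ of $F$, lead from $v$ to a measured node. Let $Q$ be the path formed by $e$ and those of $f,f_1,f_2$ that are present. It runs from an excited node to a measured one, so
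\[
X_uY_v\geq G:=\prod_{e'\in Q\setminus\{e\}}g_{e'} .
\]
Let $h$ be an edge entering the first node of $Q$, and $h'$ an edge leaving its last node. If either does not exist, omit it and read its gain as one.

We claim that $G\geq g_hg_eg_{h'}$. Suppose that replacing some edges of $F$ by other edges yields a cover. Since $F$ is optimal and all $g_{e'}\leq1$, the product over the removed edges is at least the product over the inserted ones. If $f_2$ is absent, replace $Q\setminus\{e\}$ by $h,e,h'$. If $f_2$ is present, replace $f,f_1$ by $h,e$, separately replace $f_2$ by $h'$, and multiply the two inequalities. Each replacement yields a cover, which proves the claim.

It follows that $X_uY_v\geq(Gg_hg_eg_{h'})^{1/2}$. The right side is the product of the magnitudes of the gains along a path of at most six edges that contains $e$. The tree has $O(n)$ paths of at most six edges, and each is used for at most six edges $e$. Summing over all these paths, Lemmas \ref{lem:var} and \ref{lem:short} give $\tr P\prec n$.
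\end{proof}

\section{What does an exception cost?}
\label{sec:cost}

A fragile node relies on a single edge, and a fixed EMP cannot avoid the weak edges. The consequence is the classical quadratic growth of sums of variables with tail index $1/2$.

\begin{theorem}
\label{thm:square}
Under (a)--(d), every fixed EMP satisfies $\tr P(\pi)\succ n+m(\pi)^2$.
\end{theorem}

\begin{proof}
The term $n$ comes from Theorem \ref{thm:best}, so let $m(\pi)>0$. By duality we may assume that at least half of the fragile nodes are measured. Let $F$ be the set of their incoming edges. If $f\in F$ enters $u$, then $X_u\leq\Gamma g_f$. Applying Lemma \ref{lem:var} to one edge leaving each such $u$, we obtain
\begin{equation}
\tr P\geq\Gamma^{-2}\sum_{f\in F}\frac1{g_f}.
\label{eq:fragile}
\end{equation}
Since $F$ is fixed, (c) gives
\begin{equation}
\E\min_{f\in F}g_f\leq\int_0^\infty2s\,e^{-c_0|F|s}\,ds=\frac2{c_0^2|F|^2}.
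\label{eq:min}
\end{equation}
As $|F|\geq m(\pi)/2$, the result follows.
\end{proof}

The next result shows what can be obtained for this price.

\begin{theorem}
\label{thm:repair}
Assume (a)--(d). For every fixed EMP $\pi$ and every fixed $U\subseteq\cE$, there is a fixed EMP $\pi'$ with
\[
\tr P(\pi')\prec\big(m(\pi)+|U|\big)^2+\sum_{e\notin U}P_{ee}(\pi).
\]
\end{theorem}

It is not enough to excite the tail and measure the head of each edge of $U$. The edges that leave a newly measured node then have a small $X_u$, and they may already have had a small $Y_v$. These edges need repairs of their own. We control this recursion by spacing the repairs apart and steering them into small subtrees.

\begin{proof}
\emph{Construction.} Color the nodes black and white so that neighbors have different colors. Call an excited node \emph{switchable} if it is black, has an excited in-neighbor, and has only excited out-neighbors. Define switchable measured nodes dually. All labels in the construction refer to $\pi$.

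We build a set $R_{\cB}$ of switchable excited nodes. Initially it consists of those that are fragile. To \emph{serve} a node $v$ means to do the following.
\begin{enumerate}
\item If a path of at most $2\ell+3$ edges leads from $v$ to a measured node, stop.
\item Otherwise walk $2\ell+2$ steps from $v$, always moving to an out-neighbor with the fewest descendants. The $\ell+1$ black nodes entered on this walk are switchable. If one of them is fragile, stop.
\item Otherwise add the last of them, $z$, to $R_{\cB}$, and serve each out-neighbor of $z$.
\end{enumerate}
We serve the heads of the edges of $U$ and the out-neighbors of the initial members of $R_{\cB}$. The dual construction, which serves the tails of the edges of $U$, gives a set $R_{\cC}$ of switchable measured nodes. Let $\pi'$ be obtained by measuring $R_{\cB}$ and exciting $R_{\cC}$. Only black internal nodes change label, and $\pi'$ is a fixed EMP.

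\emph{Size.} In step 3, the walk has left $\ell$ nodes of out-degree at least two before it reaches $z$. Hence $z$ has at most $2^{-\ell}$ times as many descendants as $v$, and the recursion has depth at most $(\log_2n)/\ell$. Each initial call thus produces at most $\Delta^{1+(\log_2n)/\ell}=n^{o(1)}$ calls. Let $U'$ consist of $U$, the edges leaving $R_{\cB}$ and the edges entering $R_{\cC}$. Then $|U'|\leq(m(\pi)+|U|)\,n^{o(1)}$.

\emph{Edges in $U'$.} A served node reaches $\cC\cup R_{\cB}$ within $2\ell+3$ steps. Every node of $R_{\cC}$ has a white measured out-neighbor, which remains measured. The head of an edge of $U'$ is served or lies in $R_{\cC}$, so it reaches $\cC'$ within $2\ell+4$ steps. Dually, its tail is reached from $\cB'$ within $2\ell+4$ steps. For $e=(u,v)\in U'$ we therefore have $X'_uY'_v\geq\Pi_e^2$, where $\Pi_e$ is a product over a fixed set of at most $4\ell+8$ edges. Lemmas \ref{lem:var} and \ref{lem:short} give $\sum_{e\in U'}P'_{ee}\prec|U'|^2$.

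\emph{Other edges.} Let $e=(u,v)\notin U'$, so that $u\notin R_{\cB}$. A node of $\cB_u$ other than $u$ has a measured out-neighbor, so it is not switchable. Hence $\cB_u\subseteq\cB'$ and $X'_u\geq\xi_u$. Dually, $Y'_v\geq\eta_v$. Lemma \ref{lem:var} gives $P'_{ee}\leq3\Gamma^3c_e\leq3\Gamma^5P_{ee}$.
\end{proof}

With $U=\cE$, we see that every tree has a fixed EMP with $\tr P\prec n^2$. The best guideline thus loses at most a factor $n^{1+o(1)}$ to the best EMP. By Theorem \ref{thm:square}, every guideline loses a factor $n^{1-o(1)}$ if a constant fraction of the nodes are links.

\section{How far can the cross rule be improved?}
\label{sec:all}

We now prove that repairing the cross rule is as good as any guideline.

\begin{theorem}
\label{thm:main}
Assume (a)--(d), and let $\Phi=\Phi(n)\geq1$ be deterministic. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some fixed EMP satisfies $\tr P\prec\Phi$.
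\item There are a fixed EMP $\pi$ that obeys the cross rule and a fixed set $U\subseteq\cE$ such that
\[
(n_1+|U|)^2+\sum_{e\notin U}P_{ee}(\pi)\prec\Phi .
\]
\end{enumerate}
\end{theorem}

The difficulty is that a single measured splitter may benefit a great many modules upstream. The next lemma shows that all but $O(\log n)$ of them can obtain this benefit without any exception to the rule.

\begin{lemma}
\label{lem:half}
Let $\pi$ be a fixed EMP that measures $k$ splitters. Let $U$ be fixed, with $\sum_{e\notin U}c_e\prec\Phi\leq n^2$. Then there are a fixed EMP $\pi''$ and a fixed set $U''$ such that $\pi''$ measures no splitter, $\pi''$ measures every merger that $\pi$ measures, and
\[
|U''|\leq|U|+O(k\log n),\qquad\sum_{e\notin U''}c''_e\prec\Phi .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Visit the nodes in an order in which all edges point forward. Whenever the visited node is excited and has at least two in-neighbors that are still excited, measure it instead. In the resulting EMP $\pi'$, each excited node has at most one excited in-neighbor. No splitter has changed label. We claim that
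\begin{equation}
\sum_{e\notin U}c'_e\prec\Phi .
\label{eq:step1}
\end{equation}

For $i\in\cB'$ put $\zeta_i=1$. For $i\in\cB\setminus\cB'$, fix two edges $f,f'$ from $\cB'$ to $i$ and put $\zeta_i=|a_fa_{f'}|\leq g_f+g_{f'}$. In both cases $X'_i\geq\zeta_i$. Let $e=(u,v)$, and put $p_{ei}=g(i,u)/\xi_u$ for $i\in\cB_u$. Then $Y'_v\geq\eta_v$ and
\[
X'_u\geq\sum_{i\in\cB_u}g(i,u)X'_i\geq\xi_u\sum_{i\in\cB_u}p_{ei}\zeta_i .
\]
By Lemma \ref{lem:var} and Jensen's inequality,
\[
\sum_{e\notin U}c'_e\leq\Gamma^2S,\qquad S:=\sum_{e=(u,v)\notin U}\ \sum_{i\in\cB_u}\frac{c_ep_{ei}}{\zeta_i}.
\]

Fix $\varepsilon>0$. The event $\mathcal{A}=\{\sum_{e\notin U}c_e\leq n^\varepsilon\Phi\}$ has high probability, and its indicator is nondecreasing in the magnitude of every gain. Consider a term of $S$ with $\zeta_i=|a_fa_{f'}|$. The factor $c_ep_{ei}$ involves only edges downstream of $v$ and edges whose heads are measured in $\pi$. The edges $f,f'$ enter $i$, which is excited in $\pi$ and is an ancestor of $u$. So this factor does not involve $f$ or $f'$.

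Condition on all gains except $a_f$ and $a_{f'}$. By the inequality of \citet{Harris}, a nondecreasing and a nonincreasing bounded function of independent real variables have nonpositive covariance. Apply it to $1_{\mathcal A}$ and $1/(\max(|a_f|,n^{-2})\max(|a_{f'}|,n^{-2}))$. With (\ref{eq:kappa}), this gives
\[
\E\big[1_{\mathcal A}1_\Omega\,c_ep_{ei}/\zeta_i\big]\leq\kappa^2\,\E\big[1_{\mathcal A}\,c_ep_{ei}\big].
\]
The same bound is trivial when $\zeta_i=1$. Summing, $\E[1_{\mathcal A}1_\Omega S]\leq\kappa^2n^\varepsilon\Phi$. Hence $S\leq n^{2\varepsilon}\Phi$ with high probability, and (\ref{eq:step1}) follows.

\emph{Step 2.} Obtain $\pi''$ from $\pi'$ by exciting its $k$ measured splitters. Let $L=\lceil6\log n/\log(1/\mu)\rceil$. Form $U''$ by adding to $U$ each edge $(u,v)$ for which $\cC'_v$ contains one of these splitters within distance $L$ of $v$.

If such a splitter $z$ lies in $\cC'_v$, then all other nodes on the path from $v$ to $z$ are excited in $\pi'$. Now $z$ has one in-neighbor, and each excited node has at most one excited in-neighbor. So there is at most one such $v$ at each distance from $z$, and $|U''|\leq|U|+\Delta(L+1)k$.

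Let $T$ be the sum of $g(i,j)$ over all paths with more than $L$ edges. Then $\E T\leq n^2\mu^L\leq n^{-4}$, so $T\leq n^{-3}$ with high probability. For $e=(u,v)\notin U''$ we have $Y''_v\geq\eta'_v-T$. By (\ref{eq:step1}) and $\Phi\leq n^2$, with high probability all these edges also satisfy
\[
\eta'_v=\frac1{c'_e\xi'_u}\geq\frac1{\Gamma\sum_{f\notin U}c'_f}\geq2n^{-3}.
\]
Thus $Y''_v\geq\eta'_v/2$. Since $X''_u\geq\xi'_u$, we obtain $c''_e\leq2\Gamma^2c'_e$, and (\ref{eq:step1}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An EMP that obeys the cross rule has $m(\pi)=n_1$. So (ii) implies (i) by Theorem \ref{thm:repair}.

Conversely, let $\pi_0$ satisfy (i). For those $n$ with $\Phi>n^2$ we may take $U=\cE$, so assume $\Phi\leq n^2$. Theorem \ref{thm:square} gives $m(\pi_0)^2\prec\Phi$, and Lemma \ref{lem:var} gives $\sum_ec_e\prec\Phi$. Apply Lemma \ref{lem:half} with $U=\emptyset$, and then apply its dual to the outcome. The first application removes the measured splitters and creates no excited merger. The second removes the excited mergers and creates no measured splitter. We obtain an EMP that obeys the cross rule, and a set $U$ of $O(m(\pi_0)\log n)$ edges with $\sum_{e\notin U}c_e\prec\Phi$. Since $n_1\leq m(\pi_0)$, Lemma \ref{lem:var} yields (ii).
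\end{proof}

The case $\Phi=n$ tells us when topology alone is enough. Some guideline comes within a factor $n^{o(1)}$ of the best EMP if and only if two conditions hold. The tree has at most $n^{1/2+o(1)}$ links. Moreover, for some fixed EMP that obeys the cross rule, the variances sum to at most $n^{1+o(1)}$ once a fixed set of at most $n^{1/2+o(1)}$ modules is discarded.

\section{Iterated crosses}
\label{sec:crosses}

Fix $d\geq2$. The \emph{iterated cross} of height $H$ consists of a source that feeds the root of a complete $d$-ary tree, with edges directed away from the root. Level $k$ has $d^k$ nodes for $0\leq k\leq H$, and level $H$ consists of the sinks. Thus $n$ is within a constant factor of $d^H$. The cross of \citet{MB26} has $d=3$ and $H=1$. By duality, the results below also hold for iterated inverted crosses.

We take $\Delta=d$ and make one more assumption:
\begin{enumerate}[label=(\alph*),start=5]
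\item $\E a^4<d\mu^2$.
\end{enumerate}
The uniform laws satisfy it, since for them $\E a^4=\frac95\mu^2$. Put
\[
\rho=d\mu<1,\qquad\gamma=\max\{1,\log_d(1/\rho)\}.
\]
Then $\gamma>1$ exactly when the root mean square gain is below $1/d$.

Every internal node is a splitter, so the cross rule excites them all. Call an EMP \emph{symmetric} if its labels are constant on each level. Any rule that labels a node by its degrees and its distances to the source and the sinks gives a symmetric EMP. This includes the advice for branches, which is to place excitations close to the source and measurements close to the sinks.

\begin{theorem}
\label{thm:cross}
For iterated crosses under (a)--(e), the following hold.
\begin{enumerate}
\item The cross rule gives $\tr P\approx n^\gamma$.
\item Every fixed symmetric EMP has $\tr P\succ n^{\min(\gamma,2)}$, and some fixed symmetric EMP has $\tr P\approx n^{\min(\gamma,2)}$.
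\item Every fixed EMP has $\tr P\succ n^{2\gamma/(1+\gamma)}$, and some fixed EMP has $\tr P\approx n^{2\gamma/(1+\gamma)}$.
\end{enumerate}
\end{theorem}

Let $Z_v$ be the sum of $g(v,j)$ over the sinks $j$. For every EMP we have $Y_v\geq Z_v$, with equality if $v$ has no measured internal descendant. If $v$ has height $h$, that is, lies on level $H-h$, then $\E Z_v=\rho^h$. The ratio $Z_v/\rho^h$ is Mandelbrot's cascade martingale, and the second moment computation below is the classical one \citep{KP}.

\begin{lemma}
\label{lem:Z}
For any deterministic $k=k(H)\in\{0,\dots,H\}$, the sum of $1/Z_v$ over the levels $k,\dots,H$ is $\prec d^{k+\gamma(H-k)}$.
\end{lemma}

\begin{proof}
The second moment $s_h$ of $Z_v/\rho^h$ satisfies $s_0=1$ and
\[
s_h=\frac{\E a^4}{d\mu^2}\,s_{h-1}+\frac{d-1}d .
\]
By (e) it is bounded. Call a node $v$ of height $h$ good if $Z_v\geq\rho^h/2$. Sinks are good. By the Paley--Zygmund inequality, every node is good with probability at least some constant $p>0$, and these events are independent within a level. Since $n(1-p)^{d^\ell}\to0$, with high probability every node, of any height $h$, has a good descendant at distance $\min(\ell,h)$.

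Let $v$ have height $h\geq1$. Below each of its first two out-neighbors, select the first good node at distance $\min(\ell+1,h)$ from $v$, or the first node if none is good. Let $\Pi_1,\Pi_2$ be the products of the magnitudes of the gains along the two paths from $v$ to the selected nodes. The selection depends only on gains further downstream, so $\Pi_1\Pi_2$ is a short product. On the event above, using $\rho<1$,
\[
Z_v\geq\tfrac12\rho^h(\Pi_1^2+\Pi_2^2)\geq\rho^h\Pi_1\Pi_2 .
\]
By Lemma \ref{lem:short}, the sum in question is $\prec\sum_{i=k}^Hd^i\rho^{-(H-i)}\leq(H+1)d^{k+\gamma(H-k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
\emph{Upper bounds.} Under the cross rule, the edge entering $v$ has $c_e=1/Z_v$. Lemma \ref{lem:Z} with $k=0$ gives $\tr P\prec n^\gamma$. If the internal levels are alternately excited and measured, then each $X_uY_v$ is at least a product of at most two fixed $g_f$. Lemma \ref{lem:short} then gives $\tr P\prec n^2$. This proves the upper bounds in 1 and 2.

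For 3, put $k=\lfloor\gamma H/(1+\gamma)\rfloor$ and $K=d^k$. Both $K^2$ and $Kd^{\gamma(H-k)}$ are of order $n^{2\gamma/(1+\gamma)}$. Apply Theorem \ref{thm:repair} to the cross rule, with $U$ the set of edges entering the levels below $k$ in index, that is, levels $0,\dots,k-1$. Here $m(\pi)=0$ and $|U|\leq K$, and Lemma \ref{lem:Z} bounds the remaining sum.

\emph{Lower bounds.} If $\gamma=1$, they follow from Theorem \ref{thm:best}. So let $\gamma>1$, which gives $1/\rho=d^\gamma$. At the root, $Z_v\prec\rho^H$ by Markov's inequality, and 1 follows from Lemma \ref{lem:var}.

For 2, consider a symmetric EMP other than the cross rule, and let $i<H$ be its last measured internal level. Let $f$ be the edge of smallest magnitude entering that level, let $u$ be its head, and let $v$ be the first out-neighbor of $u$. Then $X_uY_v\leq\Gamma g_fZ_v$. The gains downstream of level $i$ are independent of $f$ and $g_f$. Hence (\ref{eq:min}) gives $\E[g_fZ_v]=O(d^{-2i}\rho^{H-i-1})$, and
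\[
\tr P\succ d^{2i+\gamma(H-i-1)}\geq d^{(H-1)\min(\gamma,2)}.
\]

For 3, take $k$ and $K$ as above. If at least $K/2$ internal nodes are measured, Theorem \ref{thm:square} gives $\tr P\succ K^2$. Otherwise a fixed set $V_0$ of at least $K/2$ nodes on level $k$ has $Y_v=Z_v$. By the Cauchy--Schwarz and Markov inequalities,
\[
\Gamma\tr P\geq\sum_{v\in V_0}\frac1{Z_v}\geq\frac{|V_0|^2}{\sum_{v\in V_0}Z_v}\succ Kd^{\gamma(H-k)}.\qedhere
\]
\end{proof}

For $\gamma=1$ the cross rule is within a factor $n^{o(1)}$ of the best EMP. For $\gamma>1$ we have $1<2\gamma/(1+\gamma)<\min(\gamma,2)$. An optimal guideline must then break the symmetry of the tree. Moreover, the probability that the champion is the best EMP tends to zero. Table \ref{tab:exp} lists some values.

\begin{table}[ht]
\centering
\caption{Exponent of $n$ in $\tr P$, for $d=3$ and gains uniform on $[-b,b]$.}
\label{tab:exp}
\begin{tabular}{c|c|c|c|c}
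\hline
$b$ & cross rule & best fixed symmetric EMP & best fixed EMP & best EMP\\ \hline
$1/\sqrt3$ & $1$ & $1$ & $1$ & $1$\\
$1/3$ & $2$ & $2$ & $4/3$ & $1$\\
$1/9$ & $4$ & $2$ & $8/5$ & $1$\\ \hline
\end{tabular}
\end{table}

Some guidelines use partial knowledge of the gains. For example, \citet{MB21} favor exciting the tail and measuring the head of the largest module, whose location takes about $\log_2n$ bits to specify. A guideline that receives $N$ bits about the gains, of whatever kind, selects from a fixed list of at most $2^N$ EMPs. Conversely, $N$ bits suffice to name the best member of such a list.

\begin{theorem}
\label{thm:list}
Consider iterated crosses under (a)--(e) with $\gamma>1$. Fix $0\leq\beta<1$ and put
\[
\alpha=(1-\beta)\frac{2\gamma}{1+\gamma}+\beta .
\]
Every fixed list $\mathcal L$ of at most $2^{n^\beta}$ EMPs satisfies $\min_{\pi\in\mathcal L}\tr P(\pi)\succ n^\alpha$. Some such list satisfies $\min_{\pi\in\mathcal L}\tr P(\pi)\approx n^\alpha$.
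\end{theorem}

\begin{proof}
Put $k=\lfloor(\gamma+\beta)H/(1+\gamma)\rfloor<H$ and $K=d^k$. Both $K^2/n^\beta$ and $Kd^{\gamma(H-k)}$ are of order $n^\alpha$, and $K/n^\beta$ grows as a positive power of $n$.

\emph{Lower bound.} We use Chernoff's bound: a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. Fix $\pi\in\mathcal L$.

Suppose that $\pi$ measures at least $K/2$ internal nodes. Among their incoming edges, count those with $|a_f|\leq n^\beta(\log n)/K$. This count is binomial, with mean at least $\frac12c_0n^\beta\log n$. Outside an event of probability $\exp(-c_0n^\beta(\log n)/16)$, inequality (\ref{eq:fragile}) therefore gives
\[
\tr P\geq\frac{c_0K^2}{4\Gamma^2n^\beta\log n}.
\]

Otherwise at least $K/2$ nodes on level $k$ have $Y_v=Z_v$. Independently, each of them has $Z_v\leq2\rho^{H-k}$ with probability at least $1/2$. Outside an event of probability $e^{-K/32}$, at least $K/8$ of them do, and then $\tr P\geq Kd^{\gamma(H-k)}/(16\Gamma)$.

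Both probabilities are $o(2^{-n^\beta})$, and $\Gamma$ does not depend on $\pi$. A union bound over $\mathcal L$ proves the lower bound.

\emph{Construction.} We first define an EMP that depends on the gains, and then show that it usually belongs to a short fixed list. Call level $H$ and the levels divisible by $2\ell$ stopping levels. A \emph{request} at an internal node selects a path from that node to the next stopping level, and the end of the path is measured. If this end is internal, the request issues a new request at each of its $d$ out-neighbors, and is called their parent. A request at a sink selects the empty path. We start with one request at each node of the levels $0,\dots,k-1$. All internal nodes that no request measures are excited.

The levels of the requests do not depend on the selected paths. So the requests can be indexed in advance, and their number $K'$ is deterministic, with $K/d\leq K'\leq Kd^{2+H/(2\ell)}=Kn^{o(1)}$. Put
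\[
\tau=\frac{n^\beta}{3\omega K'\log_2n},
\]
which is at most one for large $n$.

Each request considers two paths. The \emph{default} path always takes the first outgoing edge. The \emph{greedy} path always takes the larger in magnitude of the first two outgoing edges. Let $G_{\rm d}$ and $G_{\rm g}$ be the products of the $g_e$ along these paths. Let $s=1$ for a starting request. For any other request, let $s$ be the magnitude of the last gain on its parent's path. The request selects the default path if $s^2G_{\rm d}\geq\tau^2$. Otherwise it selects the greedy path and is called \emph{deviant}. Let $G$ be the product of the $g_e$ along the selected path.

\emph{One request.} Let $\Pi_1$ be the product of $|a_e|$ over the at most $6\ell$ distinct edges that the request inspects to evaluate its two paths. Let $\Pi_0$ be the same product for its parent, or one if it has no parent. A request inspects only edges further downstream than those inspected by its predecessors, so $\Pi=\Pi_0\Pi_1$ is a short product. We have $s\geq\Pi_0$ and $G_{\rm d}\geq\Pi_1^2$. We also have $G_{\rm g}\geq\Pi_1$, because $\max(g_f,g_{f'})\geq|a_fa_{f'}|$. We claim that
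\begin{equation}
s^2G\geq\tau\Pi\ \text{ for every request},\qquad\Pi<\tau\ \text{ for every deviant request}.
\label{eq:request}
\end{equation}
The inequality $s^2G_{\rm d}\geq\Pi^2$ gives the second claim. For a request that is not deviant, it also gives $s^2G\geq\max(\tau^2,\Pi^2)\geq\tau\Pi$. For a deviant request $G\geq\Pi_1$, so it suffices to show that $s^2\geq\tau\Pi_0$. This is clear for a starting request. If the parent is not deviant, then $s\geq\tau$ and $s\geq\Pi_0$. If the parent is deviant, then $s^2$ is at least the parent's $G_{\rm g}$, which is at least $\Pi_0$. This proves (\ref{eq:request}).

\emph{Accuracy.} By Lemma \ref{lem:short}, with high probability the sum of $1/\Pi$ over all requests is at most $\omega K'$. Assume this from now on. Measured internal nodes lie on levels divisible by $2\ell$, so their in-neighbors are excited. Let $(u,v)$ be an edge. If $u$ is measured, or if $v$ lies on one of the levels $0,\dots,k-1$, then $X_uY_v\geq s^2G$ for some request at $v$. By (\ref{eq:request}), the sum of $1/(X_uY_v)$ over these edges is at most $\omega K'/\tau\prec K^2/n^\beta$. Every other edge has $X_uY_v\geq Z_v$ and is covered by Lemma \ref{lem:Z}. Hence $\tr P\prec n^\alpha$.

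\emph{The list.} By (\ref{eq:request}), at most $\tau\omega K'=n^\beta/(3\log_2n)$ requests are deviant. The EMP is determined by the indices of these requests and the ends of their paths. For large $n$ there are fewer than $n^3$ pairs of an index and a node. So at most $(n^3)^{n^\beta/(3\log_2n)}=2^{n^\beta}$ EMPs have such a description, and we take them as $\mathcal L$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For uniformly excited trees of bounded degree with small independent gains, we have characterized the accuracy that topological guidelines can reach, up to factors $n^{o(1)}$. The only way to improve on the cross rule is to discard the variances of some modules and pay the square of their number. For iterated crosses under (e), the rule has the optimal exponent exactly when the root mean square gain is at least $1/d$. Below this value its exponent $\gamma$ can be lowered to $2\gamma/(1+\gamma)$ and no further. Reaching the exponent of the best EMP then requires $n^{1-o(1)}$ bits of information about the gains.

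These results concern the asymptotic covariance matrix of large trees, and they do not contradict the five-node experiments of \citet{MB26}. Theorem \ref{thm:main} does not say how to label links, or nodes whose in-degree and out-degree both exceed one. Large gains and gains bounded away from zero lie outside our assumptions.

\end{document}
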